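\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A_{\mathcal F}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\conv}{\operatorname{conv}}

\title[The geodesic formula for approximation by flows]
{An elementary proof of the geodesic formula for approximation by flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cheng, Li, Lin and Shen showed that the least time in which the flows of a
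family $\F$ of vector fields can approximate a diffeomorphism is a
sub-Finsler geodesic distance, whose local norm is the atomic norm of $\F$.
We give a short and self-contained proof of their theorem. Both inequalities
come from one estimate: if two controls are cut into $N$ pieces of cost
$O(1/N)$, and corresponding pieces have the same integral, then the two flows
end $O(1/N)$ apart. What remains is a linear question about the closed convex
hull of $\F$. The proof needs no Young measures, weak topologies, compactness
of flows or splitting formula, and it yields an explicit error bound.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A residual network~\cite{He} transforms its input by a recursion
$x_{k+1}=x_k+\Delta t\,f_k(x_k)$, in which each $f_k$ belongs to a family $\F$
fixed by the architecture. When the layers are many and the steps are small,
the recursion is modelled by the equation
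\begin{equation}\label{eq:ode}
  \dot x(t)=f_t(x(t)),\qquad f_t\in\F,\qquad t\in[0,T],
\end{equation}
and the horizon $T$ stands for the depth~\cite{E,LLS}. How large must $T$ be
for the flow maps of \eqref{eq:ode} to approximate a given map to every
accuracy?

A shallow network adds elements of $\F$ instead of composing them. Its budget
is the total weight, and the least sufficient budget is the atomic norm of the
target. Cheng, Li, Lin and Shen~\cite[Theorem~2.1]{CLLS} showed that the deep
problem is the integrated form of the shallow one. The least sufficient
horizon is the infimum of the lengths of curves of diffeomorphisms leading to
the target, when velocities are measured in the atomic norm. Here we give a
simpler proof of their theorem.

The argument in~\cite{CLLS}, the only proof of the theorem that we know of,
treats the two inequalities separately. To obtain a curve from a sequence of
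approximating flows, it extracts a limit of the flows, constructs a Young
measure on a compact set of vector fields by weak compactness and
disintegration, takes barycentres, and passes to the limit in the nonlinear
equation. The converse is given in outline. It relies on the stability of
flows under $L^1$ approximation of the control and on the convergence of a
splitting scheme.

The theorem belongs to the theory of relaxation, which goes back to Filippov,
Wa\.zewski, Warga and Gamkrelidze~\cite{Fil,Waz,War,Gam}; see
also~\cite[Chapters~8 and~10]{AS}. The usual route in that theory again has
two parts. One is a relaxation theorem, which would be needed here in a Banach
space~\cite{Fra}. The other is a closure theorem, commonly obtained from weak
compactness of controls and weak continuity of the end-point map, as
in~\cite{You,ALN}. For neural networks, the passage from a control family to
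its convex hull appears in~\cite{LLS}. Closest to our approximation step is
the work of Elamvazhuthi, Gharesifard, Bertozzi and Osher~\cite{EGBO} on the
continuity equation. They average a field over short intervals, approximate
the averages by shallow networks, and switch rapidly between neurons, in three
successive limits.

Our proof can be previewed as follows. Over a short interval, a flow feels
only the integral of its control, up to a quadratic error. So the endpoint is
determined within $O(1/N)$ by $N$ such integrals (Lemma~\ref{lem:compare}).
Given a curve, we match its integrals by positive combinations of elements of
$\F$, and run each term once. Given approximating flows, we take a limit of
the integrals of their controls, and differentiate it. The same inequality
finishes both cases.

The ideas in this argument are classical. That solutions depend continuously
on the time integral of the right-hand side is the averaging principle of
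Krasnosel'skii and Krein~\cite{KK} and of Kurzweil and Vorel~\cite{KV}, known
in control theory as continuity in the relaxation metric~\cite{GS}.
Lemma~\ref{lem:compare} is a finite form of it, proved by freezing the state
on short intervals, a device also used in~\cite{CLLS}. Trapping difference
quotients in a closed convex set is Filippov's idea~\cite{Fil}; we apply it to
the integrals of the controls, where the set does not depend on the state.
What we add is the reduction of the whole theorem to one finite estimate.
Beyond basic facts on integration and convex sets, we use only the
Arzel\`a--Ascoli theorem and Lebesgue's theorem that a Lipschitz function of
one variable is differentiable almost everywhere and is the integral of its
derivative.

\section{Problem formulation and main results}

We fix notation, recall the setting of~\cite{CLLS}, and state the theorem.

\subsection{Notations}

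Let $M\subset\mathbb R^d$ be a compact smooth manifold, with or without
boundary. We write $|\cdot|$ for the Euclidean norm, and $C^0$ for the
separable Banach space $C(M,\mathbb R^d)$ with the supremum norm. Vector
fields on $M$ and maps $M\to M$ are regarded as elements of $C^0$. Closures,
measurability and integrals refer to this space; integrals can be evaluated
pointwise on $M$. The time-$t$ flow map of a field $f$ is $\varphi_f^t$. As
in~\cite{CLLS}, diffeomorphisms may have low regularity, for instance
bi-Lipschitz.

\subsection{Formulation and main results}

A \emph{control family} is a nonempty set $\F=-\F$ of vector fields whose
flows preserve $M$, and which satisfy $\|f\|_{C^0}\le L$ and $\Lip(f)\le L$
for a common constant $L$. The flow maps of duration $T$ and the minimal time
between two maps are
\begin{align*}
  \A(T)&:=\Big\{\varphi_{f_m}^{t_m}\circ\cdots\circ\varphi_{f_1}^{t_1}
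     \ \Big|\ m\ge1,\ f_i\in\F,\ t_i>0,\ \sum_i t_i=T\Big\},\\
  d_\F(\psi_1,\psi_2)&:=\inf\big\{T>0\mid
     \psi_1\in\overline{\A(T)\circ\psi_2}\big\},
\end{align*}
with $\inf\emptyset=+\infty$. The atomic norm and its domain are given by
\[
  K:=\overline{\conv\F},\qquad
  \|v\|_\F:=\inf\{s>0\mid v\in sK\},\qquad
  X_\F:=\{v\mid\|v\|_\F<\infty\}.
\]
The set $K$ is closed, convex and symmetric, and its elements obey the same
bounds as those of $\F$. Hence $\|\cdot\|_\F$ is lower semicontinuous on
$C^0$, it is a norm on $X_\F$, and every $v\in X_\F$ satisfies
\begin{equation}\label{eq:bounds}
  v\in\|v\|_\F\,K,\qquad \|v\|_{C^0}\le L\|v\|_\F,\qquad
  \Lip(v)\le L\|v\|_\F .
\end{equation}
Let $\mathbf{CH}_s(\F)$ be the set of finite sums $\sum a_if_i$ with
$f_i\in\F$ and $\sum|a_i|\le s$. By symmetry it equals $s\conv\F$. The local
norm of~\cite{CLLS} at a diffeomorphism $\psi$ is therefore the right
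translate of the atomic norm:
\begin{equation}\label{eq:local}
  \|u\|_\psi:=\inf\big\{s>0\mid u\in\overline{\mathbf{CH}_s(\F)}\circ\psi\big\}
  =\|u\circ\psi^{-1}\|_\F .
\end{equation}
These norms, on the spaces $X_\F\circ\psi$, form the sub-Finsler structure.

A \emph{control} is a measurable map $t\mapsto v_t\in X_\F$ on an interval
$[0,T]$ with $\int_0^T\|v_t\|_\F\,dt<\infty$. Its \emph{cost} on a subinterval
$I$ is $\int_I\|v_t\|_\F\,dt$. It \emph{drives} a curve of maps
$\gamma_t:M\to M$ if $\dot\gamma_t=v_t\circ\gamma_t$ in the sense of
Carath\'eodory, that is,
\begin{equation}\label{eq:driven}
  \gamma_t(x)=\gamma_0(x)+\int_0^t v_s(\gamma_s(x))\,ds
  \qquad\text{for all } t\in[0,T],\ x\in M.
\end{equation}
A step function with values in $\F$ is a \emph{switching control}. Thus
$\A(T)\circ\psi$ is the set of endpoints of the curves that start at $\psi$
and are driven by switching controls on $[0,T]$.

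\begin{definition}[Compatible pair~\cite{CLLS}]\label{def:pair}
A set $\M$ of diffeomorphisms of $M$ and a control family $\F$ are
\emph{compatible} if:
\begin{enumerate}
\item $\M$ is a $C^1$ Banach manifold, modelled on a space of vector fields
  through Riemannian exponential charts;
\item $\eta\mapsto\eta\circ\psi$ is a $C^1$ map $\M\to\M$ for each
  $\psi\in\M$;
\item $X_\F\circ\psi\subset T_\psi\M$ for each $\psi\in\M$;
\item each control drives a unique curve starting at $\Id$, and this curve
  lies in $\M$.
\end{enumerate}
\end{definition}

A curve in $\M$ that is driven by a control is \emph{horizontal}. By
\eqref{eq:local}, its length $\int\|\dot\gamma_t\|_{\gamma_t}\,dt$ is the
total cost of the control. All other curves have infinite length.

\begin{theorem}[Cheng--Li--Lin--Shen]\label{thm:main}
Let $(\M,\F)$ be a compatible pair. For all $\psi_1,\psi_2\in\M$ we have, in
$[0,+\infty]$,
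\begin{equation}\label{eq:main}
  d_\F(\psi_1,\psi_2)=\inf\Big\{\int_0^1\|\dot\gamma_t\|_{\gamma_t}\,dt
  \ \Big|\ \gamma\text{ horizontal},\ \gamma_0=\psi_1,\ \gamma_1=\psi_2\Big\}.
\end{equation}
\end{theorem}

The whole proof is in Section~\ref{sec:general}. Two remarks relate our
conventions to those of~\cite{CLLS}.

\begin{remark}\label{rem:space}
In~\cite[Section~4.2]{CLLS}, $X_\F$ is introduced as the closure of
$\operatorname{span}\F$ in the atomic norm, which can be smaller than the
space above. The proof there, however, applies condition~(4) to a control that
is known only to take values in $K$ and to be measurable into $C^0$. We use
(4) for exactly these controls. Section~\ref{sec:space} shows that the theorem
would be false if (4) were assumed only for the smaller space.
\end{remark}

\begin{remark}
One may require horizontal curves, and with them the solutions in~(4), to be
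absolutely continuous and to solve $\dot\gamma_t=v_t\circ\gamma_t$ almost
everywhere in the charts of $\M$. The proof covers this convention too.
Evaluation at $x$ shows that such a curve satisfies \eqref{eq:driven}, which
is all that Step~1 of the proof needs. The curve produced in Step~2 is a
solution from~(4), moved by the $C^1$ map in~(2).
\end{remark}

\section{The rate of approximation by flows: shears of the torus}

We first look at an example in which the mechanism of the proof is exact. The
general case does not depend on this section.

\subsection{The endpoint as an integral}

Let $M=S^1\times S^1\subset\mathbb R^4$, with angles $(x,y)$. Identify a
function $g$ on $S^1$ with the field $g(x)\partial_y$, and let $\F$ be a
control family of such fields. Put $S_g(x,y):=(x,y+g(x))$. The curve from
$\Id$ driven by a control $t\mapsto g_t$ is
\begin{equation}\label{eq:shear}
  \gamma_t=S_{G_t},\qquad G_t=\int_0^tg_s\,ds .
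\end{equation}
The endpoint depends only on the integral of the control. Switching controls
on $[0,T]$ give the integrals in $T\conv\F$. Controls of cost at most $T$ give
the integrals in $TK$, as one sees from constant controls and
Lemma~\ref{lem:linear}(a) below. The second set is compact and is the closure
of the first. So $\overline{\A(T)}$ is exactly the set of maps reached at cost
at most $T$.

\subsection{The space of admissible velocities}\label{sec:space}

Shears also justify Remark~\ref{rem:space}. Take
\[
  \F=\{g\in C^1(S^1)\mid |g|\le1,\ |g'|\le1\},\qquad
  \M=\{S_g\mid g\in C^1(S^1)+\mathbb Zq\},
\]
where $q(x)=|\sin x|$. By mollification,
$\|g\|_\F=\max\{\|g\|_\infty,\|g'\|_\infty\}$ for every Lipschitz $g$. Thus
$q\in K$ and $d_\F(\Id,S_q)\le1$, while $\operatorname{span}\F=C^1(S^1)$ is
closed in the atomic norm. The group $\M$ is a Banach manifold with the
exponential charts $g\mapsto S_g\circ\psi$, for $g$ small in $C^1(S^1)$. If
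$X_\F$ is replaced by $C^1(S^1)$, conditions (1)--(3) are immediate, and (4)
follows from \eqref{eq:shear} by differentiating under the integral sign.

Yet no curve of finite length in $\M$ joins $\Id$ to $S_q$. Along such a curve
$G_t\in C^1(S^1)+\mathbb Zq$, so the jump of $G_t'$ at $x=0$ is an even
integer. Between times $s$ and $t$ it changes by at most
$2\int_s^t\|g_r\|_\F\,dr$. Hence it stays zero, whereas the jump of $q'$
is~$2$.

\section{The rate of approximation by flows: the general case}
\label{sec:general}

When the fields do not commute, one integral no longer determines the
endpoint, but $N$ integrals nearly do. We first record two linear facts about
integrals of controls, then prove this estimate and deduce the theorem.

\subsection{Preliminaries on integrals of controls}

\begin{lemma}\label{lem:linear}\leavevmode
\begin{enumerate}
\item[(a)] If a control $v$ has cost at most $h$ on an interval $I$, then
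  $\int_Iv_t\,dt\in hK$.
\item[(b)] For any controls $v^n:[0,T]\to K$ there are a subsequence and a
  control $v:[0,T]\to K$ such that $\int_Iv^n_t\,dt\to\int_Iv_t\,dt$ in $C^0$
  for every interval $I\subset[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a continuous linear functional $\lambda$ on $C^0$, \eqref{eq:bounds}
gives $\lambda(v_t)\le\|v_t\|_\F\sup_K\lambda$, and $\sup_K\lambda\ge0$. Hence
$\lambda(\int_Iv_t\,dt)\le h\sup_K\lambda$. So no functional separates the
integral from the closed convex set $hK$.

(b) The functions $V^n_t(x):=\int_0^tv^n_s(x)\,ds$ vanish at $t=0$, and are
$L$-Lipschitz in $t$ and $LT$-Lipschitz in $x$. By the Arzel\`a--Ascoli
theorem, a subsequence converges uniformly on $[0,T]\times M$ to some $V$. By
(a) and the closedness of $K$,
\begin{equation}\label{eq:quotient}
  \frac{V_s-V_t}{s-t}\in K\qquad\text{for all }s\ne t.
\end{equation}
In particular each function $t\mapsto V_t(x)$ is Lipschitz. By Lebesgue's
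theorem, for almost every $t$ the quotients \eqref{eq:quotient} converge as
$s\to t$ at all points of a fixed countable dense subset of $M$. They are
$L$-Lipschitz on the compact set $M$, so they then converge uniformly, to some
$v_t\in K$. Put $v_t=0$ for the remaining $t$. The map $v$ is measurable,
being an almost everywhere limit of difference quotients of the continuous map
$t\mapsto V_t$. Lebesgue's theorem also gives $V_t(x)=\int_0^tv_s(x)\,ds$ for
all $t$ and $x$, which proves~(b).
\end{proof}

\subsection{Comparison of two controls}

The pieces in the next lemma are measured by cost and not by duration. For
this reason we never need to parametrize a curve by arc length.

\begin{lemma}\label{lem:compare}
Let $T>0$, $N\ge1$ and $h=T/N$. Let controls $v$ and $\tilde v$ drive curves
from the same initial map to endpoints $\xi$ and $\tilde\xi$. Suppose that
their domains are cut into consecutive intervals $I_1,\dots,I_N$ and
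$\tilde I_1,\dots,\tilde I_N$, each of cost at most $h$. Put
$w_k=\int_{I_k}v_t\,dt$ and $\tilde w_k=\int_{\tilde I_k}\tilde v_t\,dt$. Then
\begin{equation}\label{eq:compare}
  \|\xi-\tilde\xi\|_{C^0}\le
  e^{LT}\Big(\frac{2L^2T^2}{N}+\sum_{k=1}^N\|w_k-\tilde w_k\|_{C^0}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma$ be the first curve and fix $x\in M$. Let $y_{k-1}$ and $y_k$ be
the values of $\gamma_t(x)$ at the two ends of $I_k$. By \eqref{eq:bounds} and
\eqref{eq:driven}, $|\gamma_t(x)-y_{k-1}|\le Lh$ for $t\in I_k$, and hence
\[
  |y_k-y_{k-1}-w_k(y_{k-1})|
  \le\int_{I_k}|v_t(\gamma_t(x))-v_t(y_{k-1})|\,dt\le L^2h^2 .
\]
The same holds for the corresponding points $\tilde y_k$ of the second curve,
with $\tilde w_k$ in place of $w_k$. Since $w_k\in hK$ is $Lh$-Lipschitz,
subtraction gives
\[
  |y_k-\tilde y_k|\le(1+Lh)\,|y_{k-1}-\tilde y_{k-1}|
  +\|w_k-\tilde w_k\|_{C^0}+2L^2h^2 .
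\]
Iterate from $y_0=\tilde y_0$ and use $(1+Lh)^N\le e^{LT}$.
\end{proof}

\subsection{Proof of the main theorem}

Reversing time and rescaling it linearly preserve horizontal curves and their
lengths. So \eqref{eq:main} follows, by taking the infimum over $T$, once we
show that for every $T>0$ the following are equivalent:
\begin{enumerate}
\item[(i)] a horizontal curve of length at most $T$ leads from $\psi_2$ to
  $\psi_1$;
\item[(ii)] $\psi_1\in\overline{\A(T)\circ\psi_2}$.
\end{enumerate}
For $N\ge1$ write $h=T/N$ and $J_k=[(k-1)h,kh]$. A control $[0,T]\to K$, and
in particular a switching control, has cost at most $h$ on each $J_k$.

\medskip\noindent\textbf{Step 1: (i) implies (ii).}
Let $v$ drive the curve. The cost on $[0,t]$ is continuous in $t$, so the
domain of $v$ can be cut into $N$ intervals $I_k$ of cost at most $h$. By
Lemma~\ref{lem:linear}(a) and the definition of $K$, there are finite sums
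with
\[
  \Big\|\int_{I_k}v_t\,dt-\sum_it_{k,i}f_{k,i}\Big\|_{C^0}\le h^2,
  \qquad f_{k,i}\in\F,\quad t_{k,i}>0,\quad\sum_it_{k,i}=h .
\]
Let $\tilde v$ be the switching control that takes on $J_k$ the values
$f_{k,i}$ in turn, each for the time $t_{k,i}$. Its integral over $J_k$ is
$\sum_it_{k,i}f_{k,i}$, and it drives $\psi_2$ to some
$\xi_N\in\A(T)\circ\psi_2$. By \eqref{eq:compare},
\[
  \|\psi_1-\xi_N\|_{C^0}\le e^{LT}(2L^2+1)\,T^2/N .
\]
Letting $N\to\infty$ gives (ii).

\medskip\noindent\textbf{Step 2: (ii) implies (i).}
Let switching controls $v^n$ on $[0,T]$ drive $\psi_2$ to maps
$\xi_n\to\psi_1$. Pass to the subsequence and the control $v:[0,T]\to K$ of
Lemma~\ref{lem:linear}(b). By conditions (4) and (2) of
Definition~\ref{def:pair}, $v$ drives a curve $\gamma$ in $\M$ with
$\gamma_0=\psi_2$. Its length is at most $T$. Apply \eqref{eq:compare} to $v$
and $v^n$, with the intervals $J_k$ for both. For fixed $N$, the sum in
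\eqref{eq:compare} tends to zero as $n\to\infty$, so
\[
  \|\gamma_T-\psi_1\|_{C^0}\le 2e^{LT}L^2T^2/N .
\]
Since $N$ is arbitrary, $\gamma_T=\psi_1$. This gives (i) and proves
Theorem~\ref{thm:main}.\qed

\section{Applications}

The proof works at a fixed horizon and with explicit constants. We note one
consequence of each feature, for a compatible pair $(\M,\F)$.

\subsection{Existence of shortest curves}

\begin{proposition}\label{prop:shortest}
The infimum in \eqref{eq:main} is attained whenever it is finite.
\end{proposition}

\begin{proof}
Let $D=d_\F(\psi_1,\psi_2)$. Statement (ii) holds for horizons $T\ge D$
arbitrarily close to $D$. Stopping a switching control on $[0,T]$ at time $D$
moves the endpoint by at most $L(T-D)$. If $D=0$, this shows that
$\psi_1=\psi_2$. Otherwise it shows that (ii), and hence (i), holds with
$T=D$.
\end{proof}

\subsection{From shallow rates to deep rates}

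Let $\eta_m$ be the supremum, over $v\in K$, of the $C^0$ distance from $v$ to
the convex combinations of at most $m$ elements of $\F$. This is the
worst-case error of shallow approximation with $m$ terms.

\begin{proposition}
Let $\psi\in\M$ and $0<T=d_\F(\psi,\Id)<\infty$. For all $N,m\ge1$, the $C^0$
distance from $\psi$ to the maps in $\A(T)$ with at most $Nm$ factors is at
most
\[
  e^{LT}\Big(\frac{2L^2T^2}{N}+T\eta_m\Big).
\]
\end{proposition}

\begin{proof}
Apply Step~1 to a shortest curve from $\Id$ to $\psi$, which exists by
Proposition~\ref{prop:shortest}. Given $\varepsilon>0$, choose each sum there
with at most $m$ terms and with error at most $h(\eta_m+\varepsilon)$ in place
of $h^2$. Now use \eqref{eq:compare} and let $\varepsilon\to0$.
\end{proof}

\end{document}
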